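# An Asymptotically Optimal Solution to a Class of Infinite Horizon Nonlinear Dual Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regulation of a discrete time nonlinear system from noisy outputs when its linearization at the target fails to be stabilizable, detectable, or both. The noise is Gaussian of size $\varepsilon$, the stage cost is bounded and locally quadratic, and the discount factor is $1-\varepsilon^\gamma$ with $\gamma>2/3$. We assume that the offending modes are integrators, that none is both uncontrollable and unobservable, and that second order terms remove these defects in motion but not at rest. We prove that the optimal cost per step, over all output feedback policies, is $(\kappa+o(1))\varepsilon^{4/3}$. The constant $\kappa$ is the value of a fully observed reduced problem, and we construct controllers that come arbitrarily close to it. When the linearization is stabilizable, $\kappa$ is the value of a semidefinite program, and probing schedules fixed in advance suffice.

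**Keywords:** Nonlinear control, Infinite horizon optimal control, Output feedback, Dual control

## I. Introduction

The long-run performance of a regulator is decided near its target. Mohamed, Goyal and Chakravorty [1] build a method on this observation: a finite transfer, followed by the linear quadratic regulator. Their sequel [2] admits an uncontrollable linearization, but uses a heuristic terminal cost because the true one is unknown. Optimal output feedback is left open in [1].

Under noise of size $\varepsilon$, the natural terminal controller is the linear quadratic Gaussian (LQG) regulator, whose cost is of order $\varepsilon^2$. It requires a stabilizable and detectable linearization. A wheeled robot with a position sensor has neither property. At rest it cannot correct a lateral offset, and it cannot tell its heading. Both errors drift, and only motion removes them. We determine what replaces LQG for systems of this kind.

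Since the input must both steer and inform, this is a dual control problem [3], [4]. Its exact solution is a dynamic program over probability distributions. Stabilization at an unobservable target is studied in [5], [6], and the recovery of observability by signal injection in [7]. These works do not determine the optimal cost. Optimal experiment design selects the probing spectrum for a constant parameter by convex optimization [8], [9]. The closest result for a moving unknown is that of Le Ny, Feron and Dahleh [10], who show that a convex program gives the best long-run performance in scheduling sensors for linear systems. Here the plant is nonlinear, its own motion supplies the information, and that motion may depend arbitrarily on the measurements.

With full state information, uncontrollable critical modes have been treated by center dynamics [11] and by tailored predictive control costs [12], [13]. Classical small noise expansions [14] apply where the deterministic value function is smooth. The steering part of our reduced problem is a singular ergodic control problem, as in [15], [16]. We also use the convexity produced by time shifts, due to Megretski and Treil [17], and the description of trajectories by Gram matrices, as in [18].

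The main contribution is the exact leading term of the optimal output feedback cost under Assumptions 1–4 below, with a lower bound valid for every policy and a matching construction. To our knowledge, no such result was available for a general class of nonlinear systems with undetectable linearization. The result is asymptotic in the noise and concerns regulation at the target. Section II states the problem, Section III solves it, and Section IV works out two examples.

## II. Preliminaries

Consider
$$
\begin{gathered}
J^*_\varepsilon=\inf\,(1-\beta)\,\mathbb E\sum_{t=0}^\infty\beta^t c(x_t,u_t),\qquad \beta=1-\varepsilon^\gamma,\\
x_{t+1}=f(x_t,u_t)+\varepsilon w_t,\qquad y_t=h(x_t)+\varepsilon v_t,\qquad x_0=0,
\end{gathered}\tag{1}
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The infimum is over all policies in which $u_t$ is a Borel function of $y_0,\dots,y_t$. The $w_t,v_t$ are independent standard Gaussian vectors. Other positive definite covariances reduce to this case by a linear change of coordinates.

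The exponent $\gamma>2/3$ is fixed and may be arbitrarily large. The discount serves only to discard the very late times at which Gaussian noise expels the state from a neighborhood of the target.

We write $\xi=(x,u)$, identify $x$ with $(x,0)$, and set
$$\delta=\varepsilon^{2/3},\qquad \lambda=\log(1/\varepsilon).$$
The symbol $\tilde O$ hides powers of $\lambda$. Let $\mathcal G$ be the event that $|\sum_{i\le t<j}(w_t,v_t)|\le\lambda\sqrt{j-i}$ for all $i<j\le\varepsilon^{-\gamma-1}$. Its complement has probability smaller than any power of $\varepsilon$.

We use two standard facts.

**(F1)** Suppose that $e_0=0$ and
$$\nu_t=C_te_t+\varepsilon v_t,\qquad e_{t+1}=A_te_t-L\nu_t+\varepsilon w_t,\tag{2}$$
where $C_t$ is a bounded function of $\nu_0,\dots,\nu_{t-1}$, and $A_t$ of $\nu_0,\dots,\nu_t$. Given $\nu_0,\dots,\nu_{t-1}$, the vector $e_t$ is Gaussian. Its covariance is the one it would have if the realized matrices had been fixed in advance [19, Ch. 13].

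**(F2)** Suppose that two processes have the same initial state and Gaussian transitions of covariance $\varepsilon^2I$. If their transition means differ by $m_t$, with $\sum|m_t|^2\le a^2\varepsilon^2$ up to a stopping time, then their stopped laws are within $a/2$ in total variation. This follows from the chain rule for relative entropy and Pinsker's inequality.

## III. Solution to the Infinite Horizon Output Feedback Problem

**Assumption 1.** The maps $f,h,c$ are Borel, are $C^3$ near the origin, and vanish at the origin. The cost is bounded, and $c(\xi)\ge c_0\min(1,|\xi|^2)$ for some $c_0>0$.

Let $(A,B,C)$ be the linearization. Let $F,H$ be the second derivatives of $f,h$ at the origin, viewed as symmetric bilinear maps in $\xi$. Let $\ell$ be the quadratic part of $c$. Define
$$\mathcal N=\ker(A-I)\cap\ker C,\qquad \mathcal E=\{(x,u):Ax+Bu=x\},$$
and put $d=\dim\mathcal N$. Let the $k$ rows of $\Lambda$ be an orthonormal basis of the left kernel of $[A-I,\ B]$. Thus $\mathcal N$ holds the unobservable integrators, $\Lambda x$ lists the uncontrollable ones, and $\mathcal E$ is the space of linear steady states.

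**Assumption 2.** The pair $(A,B)$ is stabilizable on $\ker\Lambda$, the pair $(A,C)$ is detectable on $\mathbb R^n/\mathcal N$, and $\Lambda\mathcal N=0$.

**Assumption 3.** For $\xi\in\mathcal E$ and $a\in\mathcal N$, we have $\Lambda F(\xi,\xi)=0$, $F(\xi,a)=0$ and $H(\xi,a)=0$.

Assumption 3 says that the defects persist at rest. It holds, for example, if the points of $\mathcal E$ near the origin are equilibria of $f$ and shifting them along $\mathcal N$ does not change the output.

By stabilizability, every value of $\Lambda x$ occurs on $\mathcal E$. Define the positive definite forms
$$g(s)=\min\{\ell(\xi):\xi\in\mathcal E,\ \Lambda x=s\},\qquad a'Qa=\ell(a)\quad(a\in\mathcal N).$$

We next choose an observer gain. Let $\mathcal V$ be the space of pairs $((I-A)r+a,\,-Cr)$ with $r\in\mathbb R^n$ and $a\in\mathcal N$. Let $\Gamma$ send such a pair to $a$ and vanish on $\mathcal V^\perp$. This is well defined: if the pair is zero, detectability gives $r\in\mathcal N$, and hence $a=0$. Write
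$$\Gamma(w,v)=\pi w+\Gamma_2v,\qquad \Sigma=\Gamma\Gamma'.$$
Then $\pi$ is a projection onto $\mathcal N$, and $\Sigma$ is positive definite on $\mathcal N$. Since $(\Lambda,0)$ annihilates $\mathcal V$, the vectors $\Lambda w_t$ and $\Gamma(w_t,v_t)$ are independent.

Take the steady state Kalman predictor gain on $\mathbb R^n/\mathcal N$, with innovation covariance $R$ for unit noise. Lift it to the unique $L$ with $\pi L=-\Gamma_2$. Since $\pi(I-A)=\Gamma_2C$,
$$\pi(A-LC)=\pi,\qquad \pi(w-Lv)=\Gamma(w,v).\tag{3}$$
The matrix $A-LC$ is the identity on $\mathcal N$ and is stable on $\ker\pi$.

For a square summable sequence $\eta$ in $\mathbb R^{n+m}$, define its *sensitivity* $G_t:\mathcal N\to\mathbb R^p$ by
$$r_{t+1}=(A-LC)r_t+F(\eta_t,a)-LH(\eta_t,a),\qquad G_ta=Cr_t+H(\eta_t,a),\tag{4}$$
with $r_0=0$. The map $\eta\mapsto G$ is a stable linear filter. The cost, displacement and information of $\eta$ are
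$$l(\eta)=\sum\ell(\eta_t),\qquad b(\eta)=\tfrac12\sum\Lambda F(\eta_t,\eta_t),\qquad \mathcal I(\eta)=\sum G_t'R^{-1}G_t .$$

**Definition 1.** A *maneuver* is a square summable trajectory of $x_{t+1}=Ax_t+Bu_t$ with zero initial state. The set $\mathcal K$ is the closure of the triples $(l,b,\mathcal I)$ of maneuvers.

Finitely supported maneuvers are dense among maneuvers, since a small reachable state can be steered to zero by a small input. Scaling maneuvers, and adding them with long delays, shows that $\mathcal K$ is a convex cone. On it, $|b|+|\mathcal I|=O(l)$.

**Assumption 4.** Every vector in $\mathbb R^k$ is the displacement of a maneuver, and some maneuver has $\mathcal I\succ0$.

In particular, the displacements of finitely many finitely supported maneuvers positively span $\mathbb R^k$. Scaling and concatenating these produces any displacement $s$ at cost $O(|s|)$.

**Definition 2.** Let $W$ be a standard Brownian motion in $\mathbb R^k$ with respect to some filtration. A *strategy* on $[0,\tau]$ selects adapted impulses $(l_j,b_j,\mathcal I_j)\in\mathcal K$ at finitely many deterministic times. Its state $(S,P)$ starts at $(0,0)$ and evolves by
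$$dS=dW,\quad \dot P=\Sigma\quad\text{between impulses};\qquad S\leftarrow S+b_j,\quad P\leftarrow(P^{-1}+\mathcal I_j)^{-1}\quad\text{at impulses}.$$
An impulse leaves $P=0$ unchanged. The *reduced problem* is
$$V(\tau)=\inf\ \mathbb E\Big[\sum_jl_j+\int_0^\tau\big(g(S)+\operatorname{tr}QP\big)\,d\theta\Big].\tag{5}$$

### A. Heuristic Idea

An oscillation of amplitude $a$ costs $a^2$ per step. It makes a hidden integrator visible with gain $a$, which allows tracking with error variance $\varepsilon^2/a$. Similarly, an uncontrollable offset diffuses to size $a$ in $a^2/\varepsilon^2$ steps, and removing it costs order $a$. Both balances read $a^2+\varepsilon^2/a$, so $a$ should be of order $\delta$.

On the time scale $\theta=\delta t$, everything that is linearly controllable and observable settles at once. What remains is the offset $\delta S$ and the covariance $\delta^2P$ of the hidden modes. A single maneuver changes both. We now prove that this picture is exact to leading order.

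### B. Optimality of the Reduced Problem

To *abandon* a strategy is to apply one impulse that cancels all previous displacements, and no impulses afterwards. From then on $S=W$ and $P\preceq\tau\Sigma$. If this happens with probability $\varpi$, and the cancelled displacement is $O(M)$, the expected cost from that moment on is
$$O(M\varpi+\sqrt\varpi),\tag{6}$$
with a constant depending on $\tau$.

**Lemma 1.** For $\tau\ge3$ we have $V(\tau)=O(\tau)$. Moreover, there are $\tau'\in[\tau-1,\tau]$ and a strategy on $[0,\tau']$ with the following properties.

1. Its impulse times lie in $[1,\tau')$. Each impulse comes from one of finitely many finitely supported maneuvers, selected by an almost everywhere continuous function of finitely many past values of $W$.
2. $\mathbb E|S(\tau')|^2=O(\tau)$.
3. From $S=0$ and any $P(0)\preceq\Sigma/\sqrt\tau$, it costs at most $V(\tau)+O(\sqrt\tau)$.

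*Proof.* Probing with $\mathcal I\succ0$ and returning $S$ to zero at each integer time gives $V(\tau)=O(\tau)$.

Take a strategy of cost at most $V(\tau)+1$. Write $Y=P^{-1}$, so that $\dot Y=-Y\Sigma Y$ between impulses. The matrix $\theta^2Y-\theta\Sigma^{-1}$ is initially zero, jumps by $\theta^2\mathcal I_j$, and otherwise has derivative
$$-(\theta Y-\Sigma^{-1})\Sigma(\theta Y-\Sigma^{-1})\preceq0.$$
Hence $Y(1)\preceq\Sigma^{-1}+\sum\mathcal I_j$, where the sum is over impulses in $[0,1]$. Replacing these impulses by their sum at time $1$ therefore does not increase $P$ afterwards, and adds $O(1)$ to the cost.

Next, abandon the strategy when $\sum l_j$ is about to exceed $M$. Since $\sum l_j$ is integrable, (6) tends to zero as $M\to\infty$. We may thus take the impulses bounded. Their joint law with $W$ can be realized using the past of $W$ and independent randomization, and we fix the randomization at a favorable value. Approximation in probability and dominated convergence now give property 1.

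Since $\mathbb E\int g(S)=O(\tau)$, some $\tau'\in[\tau-1,\tau]$ that is not an impulse time satisfies property 2. We end the strategy there.

Finally, $P(0)\preceq\Sigma/\sqrt\tau$ gives $P(1^-)\preceq(1+\tau^{-1/2})\Sigma$. Both updates of $P$ preserve an inequality $\tilde P\preceq(1+\tau^{-1/2})P$. This proves property 3. ∎

Both bounds on $J^*_\varepsilon$ use the observer
$$\hat x_{t+1}=f(\hat\xi_t)+L\nu_t,\qquad \hat\xi_t=(\hat x_t,u_t),\qquad \nu_t=y_t-h(\hat x_t).\tag{7}$$
Split its error $e=x-\hat x$ into $z=\pi e$ and $r=e-z$. Since $F(z,z)=0$ and $H(z,z)=0$, Taylor's formula gives
$$
\begin{aligned}
e_{t+1}&=Ae_t+F(\hat\xi_t,z_t)-L\nu_t+\varepsilon w_t+O(\varrho_t),\\
\nu_t&=Cr_t+H(\hat\xi_t,z_t)+\varepsilon v_t+O(\varrho_t),
\end{aligned}\tag{8}
$$
where $\varrho_t=(|\hat\xi_t|+|e_t|)|r_t|+(|\hat\xi_t|+|e_t|)^2|e_t|$. In the second equation, $\hat\xi_t$ may be replaced by $\hat x_t$ throughout.

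**Lemma 2.** Let $T=O(1/\delta)$. Suppose that $\sum_{t<T}|\hat\xi_t|^2=\tilde O(\delta)$, $z_0=\tilde O(\delta)$ and $r_0=\tilde O(\varepsilon)$. Then on $\mathcal G$ we have $\sum_{t<T}\varrho_t^2=\tilde O(\delta\varepsilon^2)$, and for $t\le T$ we have $r_t,\nu_t=\tilde O(\varepsilon)$ and
$$z_t=z_0+\varepsilon\sum_{i<t}\Gamma(w_i,v_i)+\tilde O(\varepsilon),\tag{9}$$
$$\Lambda\hat x_t=\Lambda\hat x_0+\tfrac12\sum_{i<t}\Lambda F(\hat\xi_i,\hat\xi_i)+\varepsilon\sum_{i<t}\Lambda w_i+\tilde O(\varepsilon).\tag{10}$$
Only (7) and (8) are needed. All conclusions except (10) also hold if (7) is replaced by a prescribed sequence with $\hat x_{t+1}=f(\hat\xi_t)+\tilde O(\varepsilon)$.

*Proof.* We have $\max|\hat\xi_i|=\tilde O(\sqrt\delta)$ and $\sum|\hat\xi_i|=\tilde O(1)$. Suppose inductively that $z_i=\tilde O(\delta)$ and $r_i=\tilde O(\varepsilon)$ for $i<t$. Then $\varrho_i=\tilde O(\varepsilon(|\hat\xi_i|+\delta))$. It follows that $\sum\varrho_i=\tilde O(\varepsilon)$ and $\sum\varrho_i^2=\tilde O(\delta\varepsilon^2)$, and that $\nu_i$ and $z_{i+1}-z_i$ are $\tilde O(\varepsilon)$.

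By Assumption 3, for $a\in\mathcal N$ we can write $F(\xi,a)=\tilde F(Ax+Bu-x,a)$ with $\tilde F$ bilinear. Also
$$A\hat x_i+Bu_i-\hat x_i=\hat x_{i+1}-\hat x_i+O(|\hat\xi_i|^2)+\tilde O(\varepsilon).$$
Summation by parts gives
$$\sum_{i<t}F(\hat\xi_i,z_i)=O\Big(\max|\hat x_i|\max|z_i|+\sum|\hat x_i|\,|z_i-z_{i-1}|\Big)+\tilde O(\varepsilon)=\tilde O(\varepsilon).$$
The same holds for $H$. Applying $\pi$ to (8) and using (3) now gives (9). Together with stability on $\ker\pi$, this yields
$$|z_t|\le|z_0|+O(\delta\lambda),\qquad |r_t|+|\nu_t|=O\big(|r_0|+\varepsilon\lambda+\max_{i<t}|\hat\xi_i|\,\max_{i\le t}|z_i|\big).$$
These bounds do not depend on the powers of $\lambda$ assumed in the induction, so the induction closes.

For (10), sum the increments of $\Lambda(\hat x+e)$. Use $\sum|\hat\xi_i|^3=\tilde O(\varepsilon)$ and $\Lambda e=\Lambda r=\tilde O(\varepsilon)$. ∎

The next lemma shows that no policy can beat the reduced problem.

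**Lemma 3.** There is a constant $c_1$, independent of $\tau$, with the following property. Fix $\tau$ and $\rho$, and let $N=\lceil\tau/\delta\rceil$. Uniformly over all policies and all known initial states with $|x_0|\le\rho\delta$,
$$\mathbb E\sum_{t<N}c(x_t,u_t)\ge\delta V(\tau)-c_1|x_0|-o(\delta).$$

*Proof.* We may suppose that the left side is at most $\delta V(\tau)$. We will convert the policy into a strategy.

Fix a large $M_1$ and a small $\Delta$ with $\tau/\Delta$ an integer. Limits are taken in the order $\varepsilon\to0$, $\Delta\to0$, $M_1\to\infty$. Constants in $O(\cdot)$ may depend on $\tau,\rho,M_1$, but not on $\Delta$, and $o(\cdot)$ refers to the first limit. Call a random variable *negligible* if its $L^1$ norm vanishes in the first two limits.

*Step 1: stopping.* Run (7) from $\hat x_0=x_0$ alongside the policy. For $M\le M_1$, let $\sigma_M$ be the first $t<N$ at which
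$$\sum_{i\le t}|\hat\xi_i|^2>M\delta\quad\text{or}\quad|\nu_t|>\varepsilon\lambda^2,$$
and let $\sigma_M=N$ if there is none. On $\mathcal G$, the proof of Lemma 2 gives $\nu_t=O(\varepsilon\lambda)$ for $t\le\sigma_M$, so only the first alternative occurs.

We have $\min(1,|\hat\xi_t|^2)\le2c(\xi_t)/c_0+2|e_t|^2$. By (9), the variable
$$X=\delta^{-1}\,1_{\mathcal G}\sum_{t\le\sigma_{M_1},\ t<N}\min(1,|\hat\xi_t|^2)$$
therefore has mean at most $c_2+o(1)$, with $c_2$ independent of $M_1$. Since $\mathbb EX\ge\int_1^{M_1}\mathbb P(X>M)\,dM$, some $M\in[1,M_1]$ satisfies
$$M\,\mathbb P(\sigma_M<N)\le c_2/\log M_1+o(1).\tag{11}$$
Fix this $M$ and write $\sigma=\sigma_M$.

*Step 2: a conditionally Gaussian model.* Keep the observer and the policy, but generate $(e,\nu)$ by (2), with $A_t=\partial_xf(\hat\xi_t)$ and $C_t=\partial h(\hat x_t)$ until the process is stopped. This model also satisfies (8), so the transition means of the two models differ by $O(\varrho_t)$. Stop both at $\sigma$, or earlier if the bounds of Lemma 2 fail. By (F2), their laws are within $\tilde O(\sqrt\delta)$.

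Under those bounds, $c=(1+o(1))\ell$ before $\sigma$, and
$$\Phi=\delta^{-1}\sum_{t<\sigma}\ell(\hat\xi_t+e_t)=\tilde O(1).$$
The policy therefore costs at least $\delta(\mathbb E\Phi-o(1))$, with the expectation taken in the new model. Estimate (11) also holds there.

We work in that model from now on. The complement of $\mathcal G$ contributes $o(1)$ to the expectations below. Indeed, $A-LC$ is power bounded and $\sum_{t<\sigma}|\hat\xi_t|=O(1)$, so always $|e_t|=O(\varepsilon\sum_{i<N}|(w_i,v_i)|)$ for $t\le\sigma$.

*Step 3: extracting maneuvers.* Put $t_0=0$. For $1\le j<\tau/\Delta$, let $t_j$ be the first $t\ge j\Delta/\delta$ such that $|\hat\xi_i|\le\delta^{2/3}$ for $t-\lambda^2\le i<t$. This is a stopping time for the observations. At most $M\delta^{-1/3}$ indices before $\sigma$ violate the inequality. Hence $\min(t_j,\sigma)\le j\Delta/\delta+\tilde O(\delta^{-1/3})$.

Call block $j$, the interval $[t_{j-1},t_j)$, *complete* if $t_j\le\sigma$. Sums over $j$ below run over complete blocks.

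Averaging (7) shows that the mean of $\hat\xi$ over a complete block is within $\tilde O(\varepsilon)$ of its orthogonal projection $\bar\xi_j=(\bar x_j,\bar u_j)$ onto $\mathcal E$. Define $\eta^j=(\hat\xi-\bar\xi_j)/\sqrt\delta$ on the block and $\eta^j=0$ elsewhere. Then $\sum_j\|\eta^j\|^2\le M$.

Let $W$ be a Brownian interpolation of $W(\delta t)=\sqrt\delta\sum_{i<t}\Lambda w_i$. Equation (10) and Assumption 3 give
$$\Lambda\hat x_{t_j}/\delta=\Lambda x_0/\delta+\sum_{i\le j}b(\eta^i)+W(\delta t_j)+o(1).\tag{12}$$
Let $\omega_j$ be the oscillation of $\Lambda\hat x/\delta$ on $[t_{j-1},t_j]$, and put $\chi=\Delta\sum\omega_j^2$. By (10), $\omega_j$ is bounded by a multiple of $\delta^{-1}\sum_{\text{block }j}|\hat\xi_t|^2$, plus the oscillation of $W$, plus $o(1)$. Thus $\mathbb E\chi=O(\Delta)+o(1)$.

The sequence $\eta^j$ satisfies the linearized dynamics up to a defect of $\ell^2$ norm $o(1)$, including at the two ends of the block. Its $\Lambda$-component has norm $O(\sqrt\Delta\,\omega_j)+o(1)$. Project its states onto $\ker\Lambda$ and correct the defect with a stabilizing feedback. This produces a maneuver within $O(\sqrt\Delta\,\omega_j)+o(1)$ of $\eta^j$.

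Let $(l_j,b_j,\mathcal I_j)$ be the point of $\mathcal K$ nearest to $(l,b,\mathcal I)(\eta^j)$. By Cauchy–Schwarz, and because the left side below is in any case $O(1)$,
$$\sum_j\big|(l_j,b_j,\mathcal I_j)-(l,b,\mathcal I)(\eta^j)\big|=O(\sqrt\chi)+o(1).\tag{13}$$

By (9), replacing $e_t$ by $z_{t_j}$ on block $j$ changes $\Phi$ negligibly. The cross terms between $\eta^j$ and $\bar\xi_j+z_{t_j}$ are $o(1)$, by the choice of $\bar\xi_j$. Hence, up to a negligible term,
$$\Phi\ge\sum_j\Big[l(\eta^j)+\Delta\,\ell\big((\bar\xi_j+z_{t_j})/\delta\big)\Big].$$
Let $\Pi_j$ be the covariance of $z_{t_j}/\delta$ given the observations before $t_j$. These observations determine $\bar\xi_j$. Adding an element of $\mathcal N$ to $\bar\xi_j$ gives a steady state with the same value of $\Lambda x$. Conditioning therefore gives, up to a negligible term,
$$\mathbb E\Phi\ge\mathbb E\sum_j\big[l_j+\Delta\,g(\Lambda\bar x_j/\delta)+\Delta\operatorname{tr}Q\Pi_j\big].\tag{14}$$

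*Step 4: bounding the information.* Let $P_j$ be the covariance in Definition 2 after information $\mathcal I(\eta^i)$ has been applied at the times $i\Delta$, $i\le j$. We claim that
$$\Pi_j\succeq P_j-\big(O(\sqrt\Delta)+o(1)\big)I.\tag{15}$$
By (F1), we may treat $\hat\xi$ and the $t_i$ as fixed. The errors are then Gaussian, so the estimates of Lemma 2 also hold in mean square. Put
$$Z_i=\sqrt\delta\sum_{t<t_i}\Gamma(w_t,v_t).$$
Let $\varepsilon\nu^0$ be the output of (2) with $A_t=A$ and $C_t=C$. Let $G^i$ be the sensitivity of $\eta^i$ for $i\ge2$, and put $G^1=0$. Then, for $t$ in block $i$,
$$\nu_t/\varepsilon=\nu^0_t+G^i_tZ_i+\zeta_t,\qquad \mathbb E\sum_{t<t_j}|\zeta_t|^2=O(\Delta)+o(1).\tag{16}$$
To see this, note that $F(\hat\xi_t,z_t)=\varepsilon F(\eta^i_t,z_t/\delta)$, and likewise for $H$. Replacing $z_t/\delta$ by $Z_i$, or by zero on the first block, makes a mean square error $O(\Delta)+o(1)$. The filter (4) is bounded on $\ell^2$. The response to $\eta^i$ after its block is $o(1)$ by the choice of $t_i$. Finally, the remainders $\varrho_t$ contribute $\tilde O(\delta)$.

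For deterministic coefficients $\alpha=(\alpha_t)$, the variable $X_2=\sum\alpha_t'\nu^0_t$ has three properties.

- $\operatorname{Var}X_2\ge c_3\|\alpha\|^2$ for some $c_3>0$. The component of $(w_t,v_t)$ in $\{(Lv,v)\}$ does not affect $e$, and contributes an independent nondegenerate term to $\nu^0_t$.
- $\operatorname{Var}X_2\ge\sum_{t\ge t_1}\alpha_t'R\alpha_t-o(1)\|\alpha\|^2$. The covariance of $\nu^0_t$ and $\nu^0_{t'}$ differs from that of the stationary white innovations by a term exponentially small in $t+t'$.
- $\operatorname{Cov}(Z_i,X_2)=O(\sqrt\delta)\|\alpha\|$. A constant noise $((I-A)r+a,-Cr)\in\mathcal V$ admits the solution $e_t=r+ta$ with zero innovation, and the rows of $\Gamma$ lie in $\mathcal V$. So the impulse response from noise to innovation, multiplied by $\Gamma'$, sums to zero. Consequently $\operatorname{Cov}(Z_i,\nu_t^0)/\sqrt\delta$ decays exponentially in the distance from $t$ to $\{0,t_i\}$.

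Fix a unit vector $a\in\mathcal N$, and let $\sum_{t<t_j}\alpha_t'\nu_t/\varepsilon$ be the optimal estimate of $a'z_{t_j}/\delta$. By (9) and (16), its error is within $(O(\sqrt\Delta)+o(1))(1+\|\alpha\|)$ in $L^2$ of $X_1-X_2$, where
$$X_1=a'Z_j-\sum_{i\le j}\ \sum_{t\in\text{block }i}\alpha_t'G^i_tZ_i .$$
The optimal error has variance $O(1)$. The first and third properties therefore force $\|\alpha\|=O(1)$ when $\Delta$ is small. The second and third then give
$$a'\Pi_ja\ge\operatorname{Var}X_1+\sum_{t\ge t_1}\alpha_t'R\alpha_t-O(\sqrt\Delta)-o(1).$$
The first two terms on the right are the error variance of a linear estimate of $a'Z_j$ from the signals $G^i_tZ_i$, observed in independent white noise of covariance $R$. Block $i$ supplies information at most $\mathcal I(\eta^i)$, and $Z$ has independent increments of covariance $(\Delta+o(1))\Sigma$. These two terms thus total at least $a'P_ja-o(1)$. This proves (15).

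*Step 5: the strategy.* At time zero, move $S$ to $\Lambda x_0/\delta$, at cost at most $c_1|x_0|/\delta$. At time $\theta_j=j\Delta+\sqrt\delta$, apply $(l_j,b_j,\mathcal I_j)$ if block $j$ is complete. Abandon the strategy at the first $\theta_j$ for which it is not. These decisions are adapted.

By (12), (13) and the bound on $\mathbb E\chi$, the sum $\Delta\sum_j|g(S(\theta_j))-g(\Lambda\bar x_j/\delta)|$ is negligible. So is $\Delta\sum_j|P(\theta_j)-P_j|$. Indeed, the derivative of a posterior covariance with respect to any one information matrix is a product of two posterior cross covariances, each bounded by $\tau|\Sigma|$.

The expected cost of the strategy before abandonment is therefore at most $c_1|x_0|/\delta$, plus the right side of (14), plus a negligible term. The displacement cancelled at abandonment is at most a fixed multiple of $M+\rho$. By (6) and (11), the remaining cost vanishes as $M_1\to\infty$. Since every strategy costs at least $V(\tau)$, the lemma follows. ∎

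We now realize the reduced strategy on the plant.

**Lemma 4.** For each $\tau\ge3$, there are output feedback policies whose costs $J_\varepsilon$ satisfy
$$\limsup_{\varepsilon\to0}J_\varepsilon/\delta^2\le\frac{V(\tau)+O(\sqrt\tau)}{\tau-1}.$$

*Proof.* Choose $K$ such that $A+BK$ is stable on $\ker\Lambda$. Let $\bar\xi_t=(\bar x_t,\bar u_t)$ attain $g(\Lambda\hat x_t)$. It depends linearly on $\hat x_t$. Run the observer (7) with
$$u_t=\bar u_t+\sqrt\delta\,u^\eta_t+Kq_t,\qquad q_t=\hat x_t-\bar x_t-\sqrt\delta\,x^\eta_t,$$
where $\eta_t=(x^\eta_t,u^\eta_t)$ is the current maneuver, or zero if there is none.

To *measure* with a maneuver and a matrix $P^+$, record $\lceil\lambda^2\rceil$ innovations from the start of the maneuver and then update
$$\hat x\leftarrow\hat x+\delta P^+\sum_tG_t'R^{-1}\nu_t/\varepsilon .\tag{17}$$
The policy repeats the following cycle.

1. Wait $\lceil\lambda^2\rceil$ steps. Then measure with a fixed finitely supported maneuver having $\mathcal I\succeq\sqrt\tau\,\Sigma^{-1}$ and $l=O(\sqrt\tau)$, using $P^+=\mathcal I^{-1}$.
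2. Run scaled copies of the positively spanning maneuvers, with total displacement $-\Lambda\hat x/\delta$.
3. For $\lceil\tau'/\delta\rceil$ steps, follow the strategy of Lemma 1 from $P(0)=\mathcal I^{-1}$. At each impulse, measure with its maneuver, taking for $P^+$ the value of $P$ after the impulse. In place of $W$, use $\Lambda\hat x/\delta$ minus the displacements already applied in this stage.

Work on $\mathcal G$, up to time $\varepsilon^{-\gamma-1}$. The vector $q_t$ lies in $\ker\Lambda$ and satisfies
$$q_{t+1}=(A+BK)q_t+O(|\hat\xi_t|^2+|\nu_t|),$$
apart from the jumps (17). As long as the hypotheses of Lemma 2 hold, these jumps are $\tilde O(\delta)$. There are boundedly many jumps and maneuver steps in a cycle. Hence $q_t=\tilde O(\delta)$, and $\sum|q_t|^2=\tilde O(\delta^2)$ over a cycle.

Insert $\hat\xi=\bar\xi+\sqrt\delta\,\eta+O(|q|)$ into (10). By Assumption 3, $\Lambda\hat x/\delta$ changes by the displacements of the completed maneuvers, plus $\sqrt\delta\sum\Lambda w_t$, plus $\tilde O(\sqrt\delta)$. During a measurement, (8) similarly gives
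$$\nu_t/\varepsilon=\nu^0_t+G_tz/\delta+\tilde O(\sqrt\delta).$$
Here $z$ is the error at the start of the measurement, and $\nu^0$ may be taken white with covariance $R$, since earlier transients have decayed. Thus (17) acts by
$$z/\delta\leftarrow(I-P^+\mathcal I)\,z/\delta-P^+\mu+\tilde O(\sqrt\delta),\qquad \mu=\sum G_t'R^{-1}\nu^0_t.\tag{18}$$
For a given maneuver, $\mu$ is centered Gaussian with covariance $\mathcal I$.

In stage 1 we have $I-P^+\mathcal I=0$, and stage 2 leaves $\Lambda\hat x=\tilde O(\varepsilon)$. Errors therefore do not accumulate from cycle to cycle. The formulas above and (9) give $z,\Lambda\hat x=O(\delta\lambda)$, and $\sum|\hat\xi_t|^2=O(\delta\lambda^2)$ over each cycle. By induction, the hypotheses of Lemma 2 never fail.

Each $\mu$ depends, up to a vanishing error, on only $O(\lambda^2)$ noise vectors. These contribute $o(1)$ to the scaled random walks $\sqrt\delta\sum\Lambda w_t$ and $\sqrt\delta\sum\Gamma(w_t,v_t)$. In the limit, the two walks and the noises of the different measurements are therefore independent. By almost everywhere continuity, the policy selects the same maneuvers as the strategy with probability $1-o(1)$.

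In stage 3, (18) is the Kalman update, because
$$(I-P^+\mathcal I)P(I-P^+\mathcal I)'+P^+\mathcal IP^+=P^+\quad\text{when}\quad P^+=(P^{-1}+\mathcal I)^{-1}.$$
So between maneuvers, $\Lambda\hat x/\delta$ converges in law to $S$, and $z/\delta$ converges jointly to a vector that, given $W$, is centered Gaussian with covariance $P$. Up to $o(1)$, both are dominated by a multiple of one plus the maxima of the two walks and finitely many Gaussian variables. Their second moments therefore converge, uniformly over cycles.

A maneuver costs $\delta(l+o(1))$. Minimality of $\bar\xi$ gives $\ell(\bar\xi+z)=g(\Lambda\hat x)+z'Qz$. By Lemma 1, the expected cost of a cycle on $\mathcal G$ is thus at most $\delta(V(\tau)+O(\sqrt\tau)+o(1))$. A cycle lasts $(\tau'+o(1))/\delta$ steps, over which the discount changes by a factor $1-o(1)$.

Since $c$ is bounded, the complement of $\mathcal G$ and the times beyond $\varepsilon^{-\gamma-1}$ contribute less than any power of $\varepsilon$. ∎

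**Theorem 1.** Under Assumptions 1–4, the limit $\kappa=\lim_{\tau\to\infty}V(\tau)/\tau$ exists and is finite. For every $\gamma>2/3$,
$$J^*_\varepsilon=(\kappa+o(1))\,\varepsilon^{4/3}\qquad(\varepsilon\to0).$$
The policies of Lemma 4 come arbitrarily close to $\kappa$ as $\tau\to\infty$. If $k+d\ge1$, then $\kappa>0$.

*Proof.* Take any policy, with cost $J$, and any time $t$. Condition on $x_t$ and the earlier history, and apply Lemma 3. We have $|x_t|\le\delta+|x_t|^2/\delta$. If instead $|x_t|>\rho\delta$, then $c(\xi_t)\ge c_0\rho^2\delta^2$. Taking $\rho$ large gives
$$\mathbb E\sum_{i=t}^{t+N-1}c(\xi_i)+\frac{c_4}{\delta}\,\mathbb E\,c(\xi_t)\ge\delta\big(V(\tau)-c_4-o(1)\big),$$
with $c_4$ independent of $\tau$. Multiply by $(1-\beta)\beta^t$ and sum over $t$. The left side becomes at most $(N\beta^{-N}+c_4/\delta)J$, and $\beta^{-N}\to1$ because $\gamma>2/3$. Hence
$$\liminf_{\varepsilon\to0}J^*_\varepsilon/\delta^2\ge\frac{V(\tau)-c_4}{\tau+c_4}.$$
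Together with Lemma 4, this gives
$$\limsup_{\tau\to\infty}\frac{V(\tau)}\tau\le\liminf_{\varepsilon\to0}\frac{J^*_\varepsilon}{\delta^2}\le\limsup_{\varepsilon\to0}\frac{J^*_\varepsilon}{\delta^2}\le\liminf_{\tau\to\infty}\frac{V(\tau)}\tau<\infty.$$

Suppose that $k\ge1$, and let $\phi(s)=a\sqrt{1+|s|^2}$ with $a>0$ small. Then $l+\phi(s+b)-\phi(s)\ge0$ on $\mathcal K$, and $g+\frac12\operatorname{tr}\nabla^2\phi\ge c_5>0$. Itô's formula for the strategy of Lemma 1 gives $V(\tau)\ge c_5\tau-O(\sqrt\tau)$, so $\kappa>0$. Positivity for $d\ge1$ is proved in Theorem 2. ∎

### C. A Convex Construction

When only detectability fails, the reduced problem can be solved explicitly. The averaging argument below is that of [10].

**Theorem 2.** Let Assumptions 1–4 hold with $d\ge1$, and put
$$\kappa_0=\inf\{\,l+\operatorname{tr}(QY^{-1}):\ (l,b,\mathcal I)\in\mathcal K,\ Y\succ0,\ Y\Sigma Y\preceq\mathcal I\,\}.\tag{19}$$
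Then $\kappa\ge\kappa_0>0$, and $\kappa_0$ is the value of a semidefinite program of size polynomial in $n$ and $m$. If $(A,B)$ is stabilizable, then $\kappa=\kappa_0$. In that case, policies whose maneuvers and gains follow a periodic schedule fixed in advance come arbitrarily close to $\kappa$.

*Proof.* Since $\mathcal I=O(l)$, a feasible point has $Y=O(\sqrt l)$. Hence $\kappa_0>0$.

As in Lemma 1, at a price $O(1)$ we may restrict to strategies with no impulse before time $1$. Integrating $\dot Y=-Y\Sigma Y$ along a sample path gives
$$\int_1^\tau Y\Sigma Y\,d\theta\preceq\Sigma^{-1}+\sum_j\mathcal I_j .$$
Let $\bar Y$ be the mean of $Y$ on $[1,\tau]$. The map $Y\mapsto Y\Sigma Y$ is matrix convex, and $Y\mapsto\operatorname{tr}(QY^{-1})$ is convex. Add to the sum of the impulses a fixed element of $\mathcal K$ with $\mathcal I\succeq\Sigma^{-1}$, and divide by $\tau-1$. Together with $\bar Y$, the result is feasible for (19). Therefore $V(\tau)\ge(\tau-1)\kappa_0-O(1)$.

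Now let $(A,B)$ be stabilizable, so that $k=0$. Given a feasible point of (19), apply the impulse $\Delta(l,\mathcal I)$ at every multiple of $\Delta$. Since
$$(Y^{-1}+\Delta\Sigma)^{-1}+\Delta\mathcal I\succeq Y-\Delta Y\Sigma Y+\Delta\mathcal I\succeq Y,$$
we have $P\preceq Y^{-1}+\Delta\Sigma$ at all times. Letting $\Delta\to0$ gives $\kappa\le\kappa_0$. With $k=0$ there is no $W$, so the cycle of Lemma 4 has a fixed schedule.

It remains to describe $\mathcal K$. Adjoin to $x$ the states of (4), modulo $\mathcal N$, for a basis of $\mathcal N$. Restrict to the reachable subspace. This gives a controllable system $X_{t+1}=\mathbf AX_t+\mathbf Bu_t$. The triple $(l,b,\mathcal I)$ is linear in the Gram matrix $\mathbf M=\sum(X_t,u_t)(X_t,u_t)'$, which satisfies
$$\mathbf M\succeq0,\qquad[\mathbf A\ \ \mathbf B]\,\mathbf M\,[\mathbf A\ \ \mathbf B]'=\mathbf M_{XX}.\tag{20}$$
The closure of these Gram matrices is a convex cone, by time shifts. It contains a positive definite matrix, by controllability. To show that it equals the cone (20), it therefore suffices to consider solutions $\mathbf M\succ0$ of (20).

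Put $\mathbf K=\mathbf M_{uX}\mathbf M_{XX}^{-1}$ and $D=\mathbf M_{uu}-\mathbf K\mathbf M_{XX}\mathbf K'\succ0$. Then
$$\mathbf M_{XX}=(\mathbf A+\mathbf B\mathbf K)\mathbf M_{XX}(\mathbf A+\mathbf B\mathbf K)'+\mathbf BD\mathbf B'.$$
By controllability, $\mathbf A+\mathbf B\mathbf K$ is stable. So $\mathbf M$ is the sum of the Gram matrices of the trajectories that take a column of $D^{1/2}$ as first input and then follow $u=\mathbf KX$.

Consequently, (19) is the infimum of $l(\mathbf M)+\operatorname{tr}QZ$ subject to (20) and
$$\begin{bmatrix}Z&I\\I&Y\end{bmatrix}\succeq0,\qquad\begin{bmatrix}\mathcal I(\mathbf M)&Y\\Y&\Sigma^{-1}\end{bmatrix}\succeq0.\qquad ∎$$

### D. Discussion

*Dimension reduction:* To leading order, the conditional distribution of the state can be replaced by $(S,P)$. This has dimension $k+d(d+1)/2$, whatever the value of $n$. The constant $\kappa$ depends only on the first two derivatives of $f$, $h$ and $c$ at the target.

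*The price of information:* When $k=0$, adapting the probing to the measurements gains nothing at leading order. Scaling $(l,\mathcal I,Y)$ to $(al,a\mathcal I,\sqrt a\,Y)$ in (19) shows that the optimum spends one third of its cost on probing and two thirds on estimation error.

*Limitations:* The theorems do not cover unstable or oscillatory offending modes, or modes that are both uncontrollable and unobservable. They also exclude outputs quadratic in the hidden state, and defects that are removed only at third or higher order. No rate is proved for the $o(1)$ term.

## IV. Examples

In both examples the state $x=(p,\psi)$ consists of a planar position and a heading. Only $p$ is measured, and $c=\min(1,|x|^2+|u|^2)$. Assumptions 1–4 hold, $\mathcal N$ is the heading axis, and $Q=\Sigma=1$. For a frequency $\vartheta$, write $\Omega=|e^{i\vartheta}-1|^2$.

*Hovering without a compass:* Let
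$$p^+=p+\mathrm{Rot}(\psi)\,u_p,\qquad\psi^+=\psi+u_\psi .$$
The linearization is controllable. At frequency $\vartheta$, an input $u_p$ of unit energy costs $1+1/\Omega$. A unit heading error produces an output signal of energy $1/\Omega$, against a noise spectrum $1+1/\Omega$. The information per unit cost is therefore
$$\frac{\Omega}{(1+\Omega)^2}\le\frac14,$$
with equality at $\vartheta=\pi/3$. By Parseval's identity and Theorem 2, $\kappa=\min_{l>0}(l+2/\sqrt l)=3$, so
$$J^*_\varepsilon=(3+o(1))\,\varepsilon^{4/3}.$$
The best probing motion is an oscillation with a period of six samples.

*Parking a wheeled robot:* Let
$$p^+=p+u_1(\cos\psi,\sin\psi),\qquad\psi^+=\psi+u_2 .$$
Now $k=d=1$, $\Lambda x=p_2$, $g(s)=s^2$ and $b=\sum u_1\psi$. As before, $l\ge4\mathcal I$, so Theorem 2 gives $\kappa\ge3$.

At frequency $\pi/3$, take $u_1$ of energy $2\mathcal I$ and $\psi=bu_1/(2\mathcal I)$. This shows that $\mathcal K$ contains every triple with $\mathcal I>0$ and
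$$l=4\mathcal I+b^2/\mathcal I .$$
On increasingly fine grids, gather information at a constant rate $\iota$ and apply displacement at the rate $-\sqrt\iota\,S$. The average cost tends to $4\iota+2/\sqrt\iota$. Minimizing over $\iota$ gives
$$3\le\kappa\le3\cdot4^{1/3}\approx4.76 .$$
For comparison, estimating the heading alone costs $3$. Holding $S$ alone between the best reflecting barriers [15], at the price $4$ per unit displacement, costs $\min_{a>0}(a^2/3+2/a)=3^{2/3}$. These total about $5.08$. Sharing one motion between steering and probing thus lowers the leading term.

## V. Conclusion

For nonlinear systems whose uncontrollable and unobservable integrators satisfy Assumptions 1–4, optimal output feedback under small Gaussian noise costs $(\kappa+o(1))\varepsilon^{4/3}$ per step. A linear feedback, an observer and occasional short maneuvers come arbitrarily close to this cost. With a stabilizable linearization, the constant is given by a semidefinite program and the maneuvers can be scheduled in advance. Modes that are both uncontrollable and unobservable remain open, as does joining this regulator to an optimal transfer from an uncertain distant state.
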